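# SUPERLINEAR CONVERGENCE OF SHORT-RECURRENCE KRYLOV METHODS FOR INTEGRAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that BiCG, QMR, CGS, and BiCGSTAB converge r-superlinearly on collectively compact discretizations of nonsingular second-kind equations, with bounds that depend on neither the mesh nor the right hand side. We assume exact arithmetic, a complex Gaussian shadow vector drawn independently of the data, and nonzero BiCGSTAB parameters of size at most the norm of the inverse. The bounds hold with any prescribed probability less than one and require neither normality nor diagonalizability. If the singular values of the discretized operators are uniformly $O(j^{-\alpha})$, the relative residual after $l$ steps is $O((C(\log l)^{-\alpha})^l)$ for BiCG, QMR, and BiCGSTAB, and $O((Cl^{-\alpha})^{2l})$ for CGS. On this class the CGS bound has the worst-case order of GMRES with the same number of matrix-vector products. The logarithmic order is sharp for BiCG.

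**Key words.** Integral equations, BiCG, BiCGSTAB, mesh independence, superlinear convergence, random shadow vector

**AMS(MOS) subject classifications.** 65F10, 65J10, 65R20, 41A21

## 1. Introduction.

This paper gives a priori estimates for the short-recurrence methods BiCG [8], QMR [10], CGS [19], and BiCGSTAB [21], applied to discretizations of a compact fixed point problem. Campbell, Ipsen, Kelley, Meyer, and Xue [4] showed that GMRES converges r-superlinearly on such problems, uniformly in the mesh and in the right hand side. GMRES stores every Krylov vector, however, and for general matrices its minimization property cannot be realized by a short recurrence [7]. We show that, with a random shadow vector, the conclusion of [4] holds for the four methods above, which store a fixed number of vectors. We also determine how much BiCG loses, in the worst case, by giving up the minimization.

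The superlinear convergence of GMRES has been studied by resolvent integration [3], [4], [15] and through singular values [14]; see [9] for recent work on preconditioned elliptic problems. For methods based on the two-sided Lanczos process much less is known. The bounds in [2], [10] involve quantities, such as inf-sup constants or the conditioning of the Lanczos basis, that are available only after the iteration has been run. The eigenvalues alone do not control BiCG [6]. Joubert [12] showed that a generic shadow vector avoids exact breakdown, and Sonneveld [20] gave a statistical explanation of the behavior of IDR($s$). Neither gives a convergence rate for BiCG.

The difficulty is familiar from Padé approximation. The BiCG polynomials are Padé denominators for a matrix element of the resolvent, which is meromorphic away from the origin when the operator is compact. Such approximants converge in measure and in capacity [16], [17], but spurious poles can destroy pointwise convergence [22]. Poles for power series with independent random coefficients are studied in [5]. We must control the poles when the moments are strongly correlated, and we must estimate a residual vector rather than a scalar. To our knowledge no earlier a priori result gives superlinear convergence of these methods for general nonnormal compact operators.

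### 1.1. The Methods.

Let $K$ act on a finite dimensional complex inner product space, let $A=I-K$, and suppose that

$$\|K\|\le b,\qquad \|A^{-1}\|\le b, \tag{1.1}$$

where $b\ge2$. We solve $Au=f$ in exact arithmetic. The initial residual is $r_0\ne0$, the initial error is $e_0=A^{-1}r_0$, and $d$ is the dimension of $\mathrm{span}(r_0,Ar_0,\ldots)$.

Throughout the paper the shadow vector $\tilde r$ is a *standard complex Gaussian vector*. Its coordinates in an orthonormal basis are independent with density $\pi^{-1}e^{-|\xi|^2}$, and it is drawn after $K$ and $r_0$ have been fixed. We write $L(v)=(v,\tilde r)$.

It is convenient to use polynomials in $K$. Let $\mathcal P_l$ be the set of polynomials $P$ of degree at most $l$ with $P(1)=1$. The BiCG residual is $r_l=P_l(K)r_0$, where $P_l\in\mathcal P_l$ is determined by

$$L(g(K)P_l(K)r_0)=0\quad\text{for all polynomials } g \text{ with } \deg g<l. \tag{1.2}$$

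The other residuals are [11], [23]

$$r_l^{CGS}=P_l(K)^2r_0,\qquad r_l^{STAB}=\prod_{j=1}^l(I-\omega_jA)\,r_l,\qquad r_l^{QMR}=\frac{\sum_{j=0}^l\|r_j\|^{-2}r_j}{\sum_{j=0}^l\|r_j\|^{-2}}.$$

Here QMR uses Lanczos vectors of unit length and no look-ahead. In BiCGSTAB we allow any parameters, chosen adaptively or not, with

$$0<|\omega_j|\le\|A^{-1}\|. \tag{1.3}$$

The usual minimizing choice always satisfies the upper bound in (1.3). Should it vanish, it must be replaced by a nonzero value, for example as in [18].

With $\beta=1+b(1+b)$ we have $\|I-\omega_jA\|\le\beta$ and $\|A\|\|A^{-1}\|\le\beta$. This and the Cauchy–Schwarz inequality give

$$\|r_l^{STAB}\|\le\beta^l\|r_l\|,\qquad \|r_l^{QMR}\|\le\sqrt{l+1}\,\|r_l\|. \tag{1.4}$$

We show in § 2.1 that almost surely none of the recurrences breaks down and $r_d=0$. All residuals are taken to be zero for $l\ge d$.

The usual deterministic shadow vectors admit no estimate that is independent of $r_0$. The first BiCG step length is $(r_0,\tilde r)/(Ar_0,\tilde r)$. If $\tilde r$ is fixed and is not an eigenvector of $A^*$, some $r_0$ makes this infinite. The same happens for $\tilde r=r_0$ whenever the numerical range of $A$ contains $0$.

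### 1.2. Motivating Example.

Let $\kappa$ be a continuous kernel on $\Omega\times\Omega$, where $\Omega$ is compact, and suppose that $1$ is not an eigenvalue of the corresponding integral operator. Take a sequence of quadrature rules with nodes $x_j^n$ and positive weights $w_j^n$, $1\le j\le N_n$, that is exact for constants and converges for every continuous integrand. The Nyström matrices are

$$K_n^{FD}=\big(\kappa(x_i^n,x_j^n)\,w_j^n\big)_{i,j=1}^{N_n}.$$

As in [4], we may use the scalar product defined by the weights, or the Euclidean scalar product provided that $N_n\sum_j(w_j^n)^2$ is bounded. In the second case $\tilde r$ simply has independent Gaussian entries.

This is an instance of the abstract setting of [4, Assumption 1.1], which we recall. A Banach space $X$ is continuously embedded in a Hilbert space $H$, the operator $K:H\to X$ is compact, and $I-K$ is nonsingular. The approximations $K_n=K_n^{SD}R_n$ are collectively compact [1] and converge strongly to $K$ on $X$. The restrictions $R_n:X\to\mathbb C^{N_n}$ are onto, and both $R_n$ and $K_n^{SD}:\mathbb C^{N_n}\to X$ are uniformly bounded with respect to the discrete scalar products. The matrices are $K_n^{FD}=R_nK_n^{SD}$.

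We use two facts from [4, Lemmas 2.1 and 2.2].

* On each compact subset of the resolvent set of $K$, the resolvents of $K_n^{FD}$ are bounded uniformly for large $n$.
* If a circle $|z|=\sigma<1$ misses the spectrum of $K$, then for large $n$ the operators $K_n^{FD}$ and $K$ have equally many eigenvalues outside it.

Eigenvalues are always counted with algebraic multiplicity.

### 1.3. Main Results.

We consider a family $\mathcal K$ of matrices, each acting on its own inner product space.

**Assumption 1.1.**

1. *There is $b\ge 2$ such that (1.1) holds for all $K\in\mathcal K$.*
2. *There are arbitrarily small $\sigma>0$ for which both $\max_{|z|=\sigma}\|(zI-K)^{-1}\|$ and the number of eigenvalues of $K$ in $|z|>\sigma$ are bounded over $K\in\mathcal K$.*

In the setting of § 1.2, the family $\{K_n^{FD}\}_{n\ge n_0}$ satisfies Assumption 1.1 for some $n_0$. To verify item 2, take $\sigma$ different from the countably many moduli of eigenvalues of $K$ and of the $K_n^{FD}$. The two facts above then cover all but finitely many $n$, and the remaining $n$ only affect the constants.

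Our first result is mesh-independent superlinear convergence.

**THEOREM 1.1.** *Let Assumption 1.1 hold and let $\rho\in(0,1)$. There are $M_1$ and $c$, depending only on $\rho$ and $\mathcal K$, with the following property. For every $K\in\mathcal K$, every $r_0$, and every $\eta\in(0,1)$, with probability at least $1-\eta$ over the Gaussian shadow vector,*

$$\max\big(\|r_l\|,\ \|r_l^{QMR}\|,\ \|r_l^{CGS}\|,\ \|r_l^{STAB}\|\big)\le M_1\eta^{-c}\rho^l\|r_0\|$$

*for all $l\ge0$. The BiCGSTAB parameters are subject to (1.3).*

The second result gives rates in terms of the singular values $s_1(K)\ge s_2(K)\ge\cdots$.

**THEOREM 1.2.** *Let $\alpha>0$, $b\ge2$, and $\eta\in(0,1)$. There are $C=C(\alpha,b)$ and $M_2=M_2(\alpha,b,\eta)$ with the following property. Let $K$ be a matrix of any order with*

$$s_j(K)\le bj^{-\alpha}\ \text{ for all } j,\qquad \|(I-K)^{-1}\|\le b, \tag{1.5}$$

*and let $r_0$ be given. With probability at least $1-\eta$ over the Gaussian shadow vector, for all $l\ge2$,*

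$$\max\big(\|r_l\|,\ \|r_l^{QMR}\|,\ \|r_l^{STAB}\|\big)\le M_2\left(\frac{C}{(\log l)^\alpha}\right)^{l}\|r_0\| \tag{1.6}$$

*and*

$$\|r_l^{CGS}\|\le M_2\left(\frac{C}{l^\alpha}\right)^{2l}\|r_0\|. \tag{1.7}$$

*The BiCGSTAB parameters are subject to (1.3).*

For the Nyström matrices of § 1.2 the Hilbert–Schmidt norms are bounded in either scalar product. Hence, for $n\ge n_0$, Theorem 1.2 applies with $\alpha=1/2$ to every continuous kernel.

Under (1.5), the GMRES residual after $l$ steps is at most $(Cl^{-\alpha})^l\|r_0\|$ [14]. A CGS step takes two matrix-vector products, so (1.7) has the order of the GMRES bound at equal cost.

This order cannot be improved on the class (1.5). Let $K$ be $\tau=(2l+1)^{-\alpha}/2$ times the forward shift of order $2l+1$, and let $r_0$ be the first coordinate vector. By the Cauchy–Schwarz inequality, $\|Q(K)r_0\|\ge\tau^{2l}/\sqrt{2l+1}$ for every $Q\in\mathcal P_{2l}$.

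The estimate (1.6) is far weaker than (1.7). For BiCG it is nevertheless sharp.

**THEOREM 1.3.** *For each $\alpha>0$ there is $c>0$ such that the following holds for all sufficiently large $l$. There are a matrix $K$ of order $l+1$, with $s_j(K)\le j^{-\alpha}/2$ for all $j$, and a vector $r_0$ such that, with probability at least $1-2/l$ over the Gaussian shadow vector, the BiCG residual satisfies*

$$\|r_l\|\ge\left(\frac{c}{(\log l)^\alpha}\right)^l\|r_0\|.$$

Thus the worst-case reduction per step on the class (1.5) has order $l^{-\alpha}$ for GMRES and $(\log l)^{-\alpha}$ for BiCG. We do not claim that (1.6) is sharp for QMR or BiCGSTAB, and we do not treat real shadow vectors or rounding errors.

In § 2 we prove Theorems 1.1 and 1.2. The separation of the spectrum into a cluster and finitely many outliers follows [3], [4]. The determinant estimates for the resolvent are of the kind used in [15], and the Padé remainder is handled as in [16], [17]. The rotation argument in Lemma 2.1 is a complex version of one used by Kane [13]. Theorem 1.3 is proved in § 3.

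## 2. Proof of Theorems 1.1 and 1.2.

In § 2.1 we derive a substitute for the minimization property of GMRES, and in § 2.2 we collect the resolvent estimates. In § 2.3 we combine these to show that few roots of $P_l$ are far from the origin. This is enough for CGS. For BiCG we must also show that the components of $r_l$ at the outlying eigenvalues are small, which is done in § 2.4. The proofs are completed in § 2.5. We write $z-K$ for $zI-K$.

### 2.1. Consequences of the Gaussian Shadow Vector.

In an orthonormal basis $L(v)=\sum_j\xi_jv_j$, where $\xi$ is a standard complex Gaussian vector. For fixed $v\ne0$,

$$\mathbb E|L(v)|^2=\|v\|^2,\qquad \mathbb E|L(v)|=\tfrac{\sqrt\pi}{2}\|v\|,\qquad \mathbb E\frac{\|v\|}{|L(v)|}=\sqrt\pi. \tag{2.1}$$

For integers $k$ and $1\le l\le d$, define

$$\Delta_l^{(k)}=\det\big(L(A^{k+i+j}r_0)\big)_{i,j=0}^{l-1}.$$

This is a homogeneous polynomial of degree $l$ in $\xi$, and it is not identically zero. Indeed, the vectors $A^kr_0,\ldots,A^{k+l-1}r_0$ are linearly independent. A functional that is $0$ on the first $l-1$ of them and $1$ on the last gives $\Delta_l^{(k)}=\pm1$.

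Almost surely, then, all these determinants are nonzero, as in [12], and we assume this from now on. Since $\Delta_l^{(1)}\ne0$, (1.2) has a unique solution. Since $\Delta_l^{(0)}\ne0$, that solution has degree exactly $l$. Together with (1.3), these conditions exclude breakdown of the recurrences [11]. By uniqueness, $P_d$ is a multiple of the minimal polynomial of $r_0$, so $r_d=0$.

**LEMMA 2.1.** *If $H$ is a nonzero homogeneous polynomial of degree $k$ in $\xi$, then*

$$\mathbb E\,\frac{\|\nabla H(\xi)\|}{|H(\xi)|}\le\sqrt\pi\,k.$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and let $J=\mathbb E|\nabla H(\xi)\cdot\xi'/H(\xi)|$. By (2.1) it suffices to show that $J\le k\pi/2$.

Let $(u,v)$ be uniform on the unit sphere of $\mathbb C^2$ and independent of $(\xi,\xi')$. The pair $(u\xi+v\xi',-\bar v\xi+\bar u\xi')$ has the same law as $(\xi,\xi')$, so we may use it to compute $J$. Fix $(\xi,\xi')$ with $H(\xi)\ne0$ and factor

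$$H(u\xi+v\xi')=c\prod_{j=1}^k(a_ju+b_jv),\qquad |a_j|^2+|b_j|^2=1.$$

The logarithmic derivative in the direction $(-\bar v,\bar u)$ is

$$\sum_{j=1}^k\frac{-a_j\bar v+b_j\bar u}{a_ju+b_jv}.$$

The $j$th term has modulus $\sqrt{(1-x)/x}$, where $x=|a_ju+b_jv|^2$ is uniform on $(0,1)$. Its expected modulus is therefore $\pi/2$. □

The next lemma says that $P_l$ is nearly optimal, not for the initial error, but for the BiCG error at step $l$.

**LEMMA 2.2.** *Let $1\le l<d$ and $y=P_l(K)e_0$. There are nonnegative random variables $X_l$ and $Z_l$, with $\mathbb EX_l\le\sqrt\pi(2l+1)$ and $\mathbb EZ_l\le\sqrt{2l+1}$, such that $\Gamma_l=\max(1,X_lZ_l)$ satisfies*

$$0<\|P_l(K)y\|\le\Gamma_l\|Q(K)y\|\quad\text{for all } Q\in\mathcal P_l. \tag{2.2}$$

*Proof.* Let $\phi=L(P_l(K)^2e_0)$. A polynomial $q$ with $\deg q\le l$ and $q(1)=0$ has the form $(1-z)g$ with $\deg g<l$. By (1.2),

$$L(q(K)y)=0 \tag{2.3}$$

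for all such $q$. Hence $\phi=L(Q(K)y)$ for every $Q\in\mathcal P_l$.

Taking $Q=1$ shows that $\phi$ is the Schur complement of the trailing $l\times l$ block in the matrix $(L(A^{i+j}e_0))_{i,j=0}^l$. Thus

$$\phi=\Delta_{l+1}^{(-1)}/\Delta_l^{(1)}\ne0,$$

and in particular $P_l(K)y\ne0$.

Now differentiate $\phi=L(P_l(K)^2e_0)$ with respect to $\xi_j$. Since $P_l(1)=1$ for all $\xi$, the derivative of $P_l$ vanishes at $z=1$, and by (2.3) it contributes nothing. Therefore $\nabla\phi$ is the coordinate vector of $P_l(K)y$. Lemma 2.1, applied to the two determinants, shows that $X_l=\|P_l(K)y\|/|\phi|$ has expectation at most $\sqrt\pi(2l+1)$.

Let $Z_l$ be the norm of $L$ on the fixed subspace $\mathrm{span}(e_0,\ldots,A^{2l}e_0)$. Then $\mathbb EZ_l^2\le2l+1$ and $|\phi|\le Z_l\|Q(K)y\|$. □

### 2.2. Consequences of Compactness.

Let $M\ge1$. We say that $K$ is *$(\sigma,m,M)$-clustered* if there is a monic divisor $\chi$ of its characteristic polynomial, of degree at most $m$, such that $\chi(z)(z-K)^{-1}$ extends analytically to $|z|\ge\sigma$ and

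$$\|\chi(z)(z-K)^{-1}\|\le M\sigma^{\deg\chi-1}\quad\text{for } |z|=\sigma.$$

Decreasing $m$ only improves the estimates below, so in their proofs we take $m=\deg\chi$. By (1.1), $|\chi(1)|\ge b^{-m}$.

For $f$ analytic on $|z|\le\sigma$, define

$$f[K]=\frac1{2\pi i}\int_{|z|=\sigma}f(z)\chi(z)(z-K)^{-1}\,dz.$$

Then, for every polynomial $g$,

$$\|f[K]\|\le M\sigma^m\max_{|z|=\sigma}|f(z)|,\qquad f[K]\,g(K)=(fg)[K],\qquad g[K]=g(K)\chi(K). \tag{2.4}$$

The second relation holds because $(g(z)-g(K))(z-K)^{-1}$ is a polynomial in $z$. The third follows by enlarging the circle.

We measure the outlying eigenvalues by

$$\Lambda(R)=\sum_\lambda\log^+\frac{2|\lambda|}{R},$$

where the sum is over the eigenvalues of $K$.

Suppose Assumption 1.1 holds. For each $\sigma$ as in item 2, every $K\in\mathcal K$ is $(\sigma,m,M)$-clustered with $m$ and $M$ independent of $K$: take for $\chi$ the polynomial whose roots are the eigenvalues in $|z|>\sigma$. Also, for each $R>0$, $\Lambda(R)$ is bounded over $\mathcal K$. The next lemma is the quantitative counterpart of these statements.

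**LEMMA 2.3.** *Let (1.5) hold. There is $C_1=C_1(\alpha,b)$ such that, for every $\sigma\in(0,1]$, $K$ is $(\sigma,m,M)$-clustered with*

$$\max\big(m,\ \log M,\ \Lambda(\sigma/2)\big)\le C_1\sigma^{-1/\alpha}.$$

*Proof.* Let $k=\lceil(8b/\sigma)^{1/\alpha}\rceil$. Truncate the singular value decomposition to write $K=K_0+K_1$, with $\mathrm{rank}\,K_0\le k$ and $\|K_1\|\le\sigma/8$. For $|z|\ge\sigma/4$ we have $\|(z-K_1)^{-1}\|\le2/|z|$. Set

$$B(z)=K_0(z-K_1)^{-1},\qquad D(z)=\det(I-B(z))=\frac{\det(z-K)}{\det(z-K_1)}.$$

Then $s_j(B(z))\le(k/j)^\alpha$ for $j\le k$, the other singular values vanish, and

$$\prod_j(1+s_j(B(z)))\le e^T,\qquad T=(1+\alpha)k.$$

This product bounds both the determinant of $I-B(z)$ and the norm of its adjugate. Since $z-K=(I-B(z))(z-K_1)$,

$$|D(z)|\le e^T,\qquad\|D(z)(z-K)^{-1}\|\le2e^T/|z|\qquad(|z|\ge\sigma/4).$$

We have $D(\infty)=1$, so Jensen's formula gives $\Lambda(\sigma/2)\le T$. Let $\chi$ have as its roots the eigenvalues with $|\lambda|>\sigma/2$. Its degree $m$ satisfies $m\log2\le T$.

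The function $G=z^mD/\chi$ is analytic on $|z|\ge\sigma/4$, has $G(\infty)=1$, and has no zeros in $|z|>\sigma/2$. On $|z|=\sigma/4$ we have $|z|^m\le|\chi(z)|$, so $|G|\le e^T$ throughout by the maximum principle. Harnack's inequality for $T-\log|G|$ on $|z|>\sigma/2$ gives $|G|\ge e^{-2T}$ on $|z|=\sigma$. Hence we may take $M=2e^{3T}$. □

### 2.3. Roots of the BiCG Polynomial.

Fix $1\le l<d$, abbreviate $P=P_l$ and $\Gamma=\Gamma_l$, and write

$$P(z)=\prod_{j=1}^l\frac{z-\theta_j}{1-\theta_j},\qquad k(t)=\#\{j:|\theta_j|>t\},\qquad S(\sigma)=\max_{|z|\le\sigma}|P(z)|.$$

**LEMMA 2.4.** *Let (1.1) hold. Then*

$$\|P(K)\|\le\Gamma(4b^2)^l \tag{2.5}$$

*and, for $0<\sigma\le1$,*

$$S(\sigma)\le\Gamma(8b\sigma)^l\exp\int_\sigma^1\frac{k(t)}{t}\,dt. \tag{2.6}$$

*If $K$ is $(t,m,M)$-clustered with $t\le1/8$, then*

$$k(4t)\le\log_2(\Gamma Mb^m). \tag{2.7}$$

*If $K$ is $(\sigma,m,M)$-clustered with $m\le l$, then*

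$$\|r_l^{CGS}\|\le\beta\,\Gamma Mb^m\sigma^lS(\sigma)\|r_0\|. \tag{2.8}$$

*Proof.* Let $J$ be the set of $j$ with $|1-\theta_j|\le1/(2b)$. For $j\in J$ we have $\|(K-\theta_j)^{-1}\|\le2b$. Let $Q\in\mathcal P_l$ be obtained from $P$ by deleting the factors with $j\in J$. Then

$$\|Q(K)y\|\le\|P(K)y\|\prod_{j\in J}2b|1-\theta_j|.$$

By (2.2) the product is at least $1/\Gamma$. Consequently

$$\prod_{j=1}^l\frac1{\min(1,|1-\theta_j|)}\le\Gamma(2b)^l.$$

The estimates (2.5) and (2.6) now follow from the elementary inequalities

$$\frac{b+|\theta|}{|1-\theta|}\le\frac{2b}{\min(1,|1-\theta|)},\qquad \frac{\sigma+|\theta|}{|1-\theta|}\le\frac{4\max(\sigma,\min(|\theta|,1))}{\min(1,|1-\theta|)},$$

together with $\prod_j\max(\sigma,\min(|\theta_j|,1))=\sigma^l\exp\int_\sigma^1k(t)\,dt/t$.

To prove (2.7), let $k=k(4t)$. We may assume that $k\ge m$, since $b\ge2$. Write $P=P_{in}P_{out}$, where $P_{out}$ consists of the $k$ normalized factors with $|\theta_j|>4t$, and set

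$$Q=P_{in}\,z^{k-m}\chi/\chi(1)\in\mathcal P_l,\qquad f=z^{k-m}/P_{out}.$$

By (2.4), $Q(K)y=\chi(1)^{-1}f[K]P(K)y$ and

$$\|f[K]\|\le M\prod_{|\theta_j|>4t}\frac{t(1+|\theta_j|)}{|\theta_j|-t}\le M\left(\frac{1+4t}{3}\right)^k\le M2^{-k}.$$

Hence (2.2) gives $1\le\Gamma Mb^m2^{-k}$, which is (2.7).

Finally, take $Q=z^{l-m}\chi/\chi(1)$. By (2.4), $\|Q(K)P(K)\|\le Mb^m\sigma^lS(\sigma)$. Since $r_l^{CGS}=AP(K)y$, (2.2) gives (2.8). □

### 2.4. The BiCG Residual.

Lemma 2.4 makes $P$ small near the origin. It does not make $P(K)$ small on the invariant subspaces of the outlying eigenvalues. We treat these by integrating over exponentially small circles. The resolvent may be very large there, but by (2.1) the vector $(z-K)^{-1}r_0$ is comparable to a scalar to which (1.2) applies.

**LEMMA 2.5.** *Let $\|r_0\|=1$ and $1\le l<d$. Let $K$ be $(\sigma,m,M)$-clustered with $m\le l$, and let $R$ satisfy*

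$$2\sigma\le R,\qquad\sigma e^{\Lambda(R)}\le R. \tag{2.9}$$

*There are nonnegative random variables $Y_l$ and $U_l$, with $\mathbb EY_l\le M$ and $\mathbb EU_l\le\sqrt\pi(l+1)R^l$, such that*

$$\|r_l\|\le2^{l+2}\,Y_lU_l\,\sigma^{-l}S(\sigma). \tag{2.10}$$

*Proof.* Write $S=S(\sigma)$ and set

$$F(z)=L((z-K)^{-1}r_0),\qquad Y=Y_l=\frac{\sigma^{-m}}{2\pi}\int_{|w|=\sigma}|\chi(w)F(w)|\,|dw|.$$

Then $\mathbb EY\le M$ by (2.1). The function $\chi F/z^m$ is analytic on $|z|\ge\sigma$ and vanishes at infinity. Cauchy's formula gives

$$|\chi(z)F(z)|\le Y|z|^m/\sigma\qquad(|z|\ge2\sigma). \tag{2.11}$$

We decompose $PF=W+E$, where

$$W(z)=L\big((P(z)-P(K))(z-K)^{-1}r_0\big),\qquad E(z)=L\big((z-K)^{-1}P(K)r_0\big).$$

Note that $W$ is a polynomial of degree less than $l$.

*The remainder $E$.* Let $q=z^{l-m}\chi$. The operator $(q(z)-q(K))(z-K)^{-1}$ is a polynomial in $K$ of degree less than $l$. By (1.2), and then (2.4) with $f(w)=w^{l-m}P(w)/(z-w)$, we have for $|z|>\sigma$

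$$q(z)E(z)=L\big((z-K)^{-1}q(K)P(K)r_0\big)=\frac1{2\pi i}\int_{|w|=\sigma}\frac{q(w)P(w)F(w)}{z-w}\,dw.$$

Therefore

$$|\chi(z)E(z)|\le YS\,\sigma^{l-1}|z|^{m-l}\qquad(|z|\ge2\sigma). \tag{2.12}$$

*The polynomial $W$.* On $|z|=2\sigma$ we have $|P|\le2^lS$. By (2.11) and (2.12), $|\chi W|\le2^{l+1}(2\sigma)^mYS/\sigma$ on that circle.

Let $\mathcal M(g)$ be the geometric mean of $|g|$ on $|z|=2\sigma$. For $g=c\prod_i(z-\zeta_i)$ it equals $|c|\prod_i\max(2\sigma,|\zeta_i|)$. It is multiplicative and $\mathcal M(\chi)\ge(2\sigma)^m$, so $\mathcal M(W)\le2^{l+1}YS/\sigma$. For $|z|\ge2\sigma$ we have $|z-\zeta|\le(|z|/\sigma)\max(2\sigma,|\zeta|)$. Hence

$$|W(z)|\le2^{l+1}YS\,|z|^{l-1}\sigma^{-l}\qquad(|z|\ge2\sigma). \tag{2.13}$$

*The contour.* Let $\mathcal D$ be the union of the disk $|z|<R$ and the disks

$$|z-\lambda|<\delta_\lambda=\frac R2\left(\frac{R}{2|\lambda|}\right)^l,$$

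one for each eigenvalue with $|\lambda|>R/2$. These eigenvalues are roots of $\chi$, so there are at most $m$ small disks. The open set $\mathcal D$ contains the spectrum and does not depend on $\tilde r$.

Let $z\in\partial\mathcal D$. Then $|z|\ge R$. Also $|z-\lambda|\ge R/2$ for eigenvalues with $|\lambda|\le R/2$, and $|z-\lambda|\ge\delta_\lambda$ for the others. Thus

$$|\chi(z)|\ge(R/2)^me^{-l\Lambda(R)}.$$

By (2.12) and (2.9),

$$|E(z)|\le2^m\frac{YS}{\sigma}\left(\frac{\sigma e^{\Lambda(R)}}{R}\right)^l\le2^l\,\frac{YS}{\sigma}.$$

Combining this with (2.13), we obtain

$$|P(z)F(z)|\le2^{l+2}YS\,|z|^{l-1}\sigma^{-l}\qquad(z\in\partial\mathcal D).$$

Since $r_l=(2\pi i)^{-1}\int_{\partial\mathcal D}P(z)(z-K)^{-1}r_0\,dz$, the estimate (2.10) holds with

$$U_l=\frac1{2\pi}\int_{\partial\mathcal D}\frac{\|(z-K)^{-1}r_0\|}{|F(z)|}\,|z|^{l-1}\,|dz|.$$

By (2.1) the quotient in the integrand has expectation $\sqrt\pi$ at each point. The large circle contributes at most $\sqrt\pi R^l$ to $\mathbb EU_l$. On the small circle about $\lambda$ we have $|z|\le2|\lambda|$, so its contribution is at most $\sqrt\pi\,\delta_\lambda(2|\lambda|)^{l-1}\le\sqrt\pi R^l$. There are at most $m\le l$ small circles, and the proof is complete. □

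### 2.5. Completion of the Proofs.

Normalize $\|r_0\|=1$. It suffices to consider $1\le l<d$. In each proof we choose $\sigma$ and $R$ deterministically, possibly depending on $l$.

By Markov's inequality and $\sum_l4\eta/(8l^2)<\eta$, there is an event of probability at least $1-\eta$ on which, for all $l$, each of $X_l,Z_l,Y_l,U_l$ (where defined) is at most $8l^2/\eta$ times the stated bound for its expectation. We work on this event. With an absolute constant $C_0$ we then have

$$\Gamma_l\le C_0l^6\eta^{-2}, \tag{2.14}$$

and, whenever Lemma 2.5 applies,

$$\|r_l\|\le C_0l^5\eta^{-2}M\,(2R/\sigma)^lS(\sigma). \tag{2.15}$$

*Proof of Theorem 1.1.* Set $R=\rho/(128b\beta)$. Since $\Lambda(R)$ is bounded over $\mathcal K$, we can choose $\sigma\le1/8$ as in item 2 of Assumption 1.1 so small that (2.9) holds for all $K\in\mathcal K$. Every $K\in\mathcal K$ is then $(\sigma,m,M)$-clustered with the same $m$ and $M$.

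In (2.6) we use $k(t)\le l$ for $t<4\sigma$ and (2.7) for $t\ge4\sigma$. This gives

$$S(\sigma)\le\Gamma_l\,(32b\sigma)^l\,(\Gamma_lMb^m)^{\log_2(1/\sigma)}.$$

By (2.14) and (2.15), there are $C$ and $c$, depending only on $\rho$ and $\mathcal K$, such that for $l\ge m$

$$\|r_l\|\le C(l/\eta)^c(64bR)^l=C(l/\eta)^c\left(\frac{\rho}{2\beta}\right)^l.$$

By (2.5), the same estimate holds for $l<m$ after the constants are increased.

QMR and BiCGSTAB are covered by (1.4). For CGS, (2.2) with $Q=1$ gives $\|r_l^{CGS}\|\le\beta\Gamma_l\|r_l\|$. In each case the factor $2^{-l}$ absorbs the powers of $l$. □

*Proof of Theorem 1.2.* Below, $C$ denotes constants that depend only on $\alpha$ and $b$, and $C_\eta$ denotes constants that may also depend on $\eta$. With $C_1$ from Lemma 2.3, set

$$\sigma=\left(\frac{C_1}{l}\right)^\alpha,\qquad R=\left(\frac{2C_1}{\alpha\log l}\right)^\alpha.$$

Take $l\ge l_0(\alpha,b)$ so large that $2\sigma\le R\le1/2$ and $\sigma l^{\alpha/2}\le R$. Lemma 2.3 shows that $K$ is $(\sigma,m,M)$-clustered with $m\le l$ and $M\le e^l$, and that

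$$\Lambda(R)\le C_1R^{-1/\alpha}=\tfrac\alpha2\log l.$$

Hence (2.9) holds.

Next we apply Lemma 2.3 and (2.7) at every radius up to $1/8$. Since $k$ is nonincreasing,

$$k(t)\le\log_2\Gamma_l+Ct^{-1/\alpha}\qquad(0<t\le1).$$

Insert this into (2.6) and use $\sigma^{-1/\alpha}=l/C_1$ and (2.14) to obtain

$$S(\sigma)\le(C\sigma)^l\,\Gamma_l^{\,1+\log_2(1/\sigma)}\le(C\sigma)^l\,(C_0l^6\eta^{-2})^{C\log l}\le C_\eta(C\sigma)^l.$$

Now (2.15) gives $\|r_l\|\le C_\eta(CR)^l$, and (1.4) gives the rest of (1.6). From (2.8) we get $\|r_l^{CGS}\|\le C_\eta(C\sigma)^{2l}$, which is (1.7). The finitely many $l<l_0$ are covered by (2.5) and (2.14). □

If $K$ is nilpotent, then $\Lambda=0$ and we may take $R=2\sigma$ in this proof. BiCG then has the same order as GMRES. The logarithm is therefore due to nonzero eigenvalues, and the next section shows how they produce it.

## 3. Proof of Theorem 1.3.

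We use a Jordan block of size about $\log l$ whose last link is very weak. BiCG places too few roots at this block and spends the rest on the cluster at the origin.

All asymptotic statements refer to $l\to\infty$. Set

$$\nu=\lceil\alpha\log l\rceil,\qquad n=l+1-\nu,\qquad a=\tfrac14\nu^{-\alpha},\qquad\tau=\tfrac12(l+1)^{-\alpha},$$

$$\epsilon=e^{-3l},\qquad h=\frac{\epsilon}{2l^2}.$$

Let $N$ be the forward weighted shift on $\mathbb C^\nu$ with weights $1,\ldots,1,h$. Let $\lambda_1,\ldots,\lambda_n$ be the roots of $\chi_0(z)=z^n-\tau^n$, and define

$$K=a(I+N)\oplus\mathrm{diag}(\lambda_1,\ldots,\lambda_n),\qquad r_0=(1,0,\ldots,0)\oplus(1,\ldots,1).$$

All singular values of $K$ are at most $\nu^{-\alpha}/2$, and at most $\nu$ of them exceed $\tau$. Hence $s_j(K)\le j^{-\alpha}/2$. The vector $r_0$ is cyclic, so $d=l+1$. The characteristic polynomial is $\chi=(z-a)^\nu\chi_0$.

Let $w=(z-a)/a$, and write $[w^k]f$ for the $k$th Taylor coefficient of $f$ in $w$. For a polynomial $f$, the coordinates of $f(K)r_0$ are

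$$[w^0]f,\ \ldots,\ [w^{\nu-2}]f,\ \ h\,[w^{\nu-1}]f,\ \ f(\lambda_1),\ \ldots,\ f(\lambda_n). \tag{3.1}$$

Therefore

$$L(f(K)r_0)=[w^{\nu-1}](fG)+\sum_{i=1}^n\zeta_if(\lambda_i),\qquad G=h\xi_0+\xi_1w+\cdots+\xi_{\nu-1}w^{\nu-1},$$

where the $\xi_j$ and $\zeta_i$ are independent standard complex Gaussians. With probability at least $1-(l+1)(l^{-2}+e^{-l^2})\ge1-2/l$, all their moduli lie in $[1/l,l]$. We assume that this is so.

**A formula for the BiCG polynomial.** The functional $g\mapsto L(g(K)P_l(K)r_0)$ vanishes on multiples of $\chi$ and on polynomials of degree less than $l$. It is therefore a multiple of the functional $g\mapsto\sum\mathrm{Res}\,(g/\chi)$. The multiple is nonzero because $\Delta_{l+1}^{(0)}\ne0$.

Let $\hat P$ be $P_l$ rescaled so that the two functionals are equal. Comparing them at $a$ and at each $\lambda_i$ gives

$$\hat P\equiv\frac{a^{1-\nu}}{\chi_0G}\pmod{w^\nu},\qquad\hat P(\lambda_i)=\frac1{\zeta_i\chi'(\lambda_i)}. \tag{3.2}$$

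Since $\deg\hat P<\deg\chi$, the residues of $\hat P(z)/((1-z)\chi(z))$ sum to zero. By (3.2) this says

$$\frac{\hat P(1)}{\chi(1)}=a^{2-2\nu}\,[w^{\nu-1}]\frac1{(1-z)\chi_0^2\,G}+\sum_{i=1}^n\frac1{\zeta_i(1-\lambda_i)\chi'(\lambda_i)^2}. \tag{3.3}$$

**The coefficients of $1/G$.** Write $1/G=\sum_k\gamma_kw^k$. We claim that $|\gamma_{k-1}|\le\epsilon|\gamma_k|$ for $1\le k\le\nu-1$. We have

$$h\xi_0\gamma_k=-\sum_{j=1}^k\xi_j\gamma_{k-j}.$$

If the claim holds for smaller indices, the terms with $j\ge2$ total at most $2l\epsilon|\gamma_{k-1}|\le|\gamma_{k-1}|/(2l)$ in modulus. Hence $hl|\gamma_k|\ge|\gamma_{k-1}|/(2l)$, which proves the claim. Since $|\gamma_0|\ge1/(hl)\ge1/\epsilon$, the coefficient $\gamma=\gamma_{\nu-1}$ satisfies

$$|\gamma|\ge\epsilon^{-\nu}\ge l^{3\alpha l}. \tag{3.4}$$

Let $u$ be either $1/\chi_0$ or $1/((1-z)\chi_0^2)$. Since $\tau/a\to0$ and $n\le l$, the function $u$ is analytic on $|w|\le1/l$ and is bounded there by a constant times $|u(a)|$. Cauchy's estimates and the claim give

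$$[w^{\nu-1}](u/G)=u(a)\,\gamma\,(1+O(l\epsilon)). \tag{3.5}$$

**The residual.** We have $\chi_0(a)=a^n(1+o(1))$, $a\to0$, and $\nu+n-1=l$. By (3.2) and (3.5),

$$[w^{\nu-1}]\hat P=a^{-l}\gamma\,(1+o(1)).$$

Likewise, the first term on the right of (3.3) is $a^{-2l}\gamma(1+o(1))$.

For the second term, note that $|\chi'(\lambda_i)|=|\lambda_i-a|^\nu n\tau^{n-1}\ge\tau^l$. The sum in (3.3) is therefore at most $2l^2\tau^{-2l}$ in modulus, which is $o(|\gamma|)$ by (3.4). Since $|\chi(1)|\le1$, it follows that

$$|\hat P(1)|\le a^{-2l}|\gamma|\,(1+o(1)).$$

Now $P_l=\hat P/\hat P(1)$. The $\nu$th coordinate in (3.1) shows that

$$\|r_l\|\ge h\,\big|[w^{\nu-1}]P_l\big|\ge h\,a^l\,(1-o(1)).$$

We have $\|r_0\|\le\sqrt{l+1}$, $h=e^{-3l}/(2l^2)$, and $a=\frac14\lceil\alpha\log l\rceil^{-\alpha}$. This proves the theorem. □

These examples can be placed inside a single compact operator. Choose $l_1<l_2<\cdots$ with $\nu(l_{k+1})\ge2(l_k+1)$ and take the direct sum of the corresponding matrices. The sum has norm at most $1/2$ and singular values $O(j^{-\alpha})$. Its block truncations satisfy (1.5) with a common $b$. For this one sequence of discretizations, no BiCG estimate that is uniform in the mesh and in the right hand side can improve the order in (1.6).
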